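# The Exact Observation Size for Structure Learning of Binary Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many variables must be observed together in order to learn the structure of a binary Bayesian network with at most $k$ parents per variable. Score-based methods observe $k+1$ variables at a time, and constraint-based methods observe $k+2$. We show that for success on almost every choice of parameters, the necessary and sufficient number is
$$L(k)=\min\Big\{l:\ \sum_{i\le l}\binom{k+2}{i}>3\cdot 2^k\Big\}=\frac k2+\Theta(\sqrt k).$$
Thus, for every $k\ge3$, the Markov equivalence class can be learned without ever observing a variable together with $k$ parents. The upper bound is attained by a non-adaptive algorithm that runs in polynomial time for fixed $k$. With fewer than $L(k)$ variables per sample, no active learner can find even a structure with a near-optimal score, regardless of the sample size.

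## 1 Introduction

We consider structure learning when only $l$ variables of each random sample can be measured, and the learner chooses which ones. Ben-David and Sabato (2021) introduced this setting for Bayesian networks with $d$ variables and at most $k$ parents per variable. They fixed $l=k+1$, so that a whole family fits in one observation, and studied how many samples an active learner can save. They noted that for smaller $l$, the score of a structure cannot be computed directly.

In the motivating applications, such as the number of tests that a patient will undergo, $l$ is a hard constraint. This raises a question that precedes sample complexity: *what is the smallest observation size with which the structure can be learned at all?*

We answer this question exactly for binary networks. We require success for every graph and almost every choice of its conditional probability tables. Some exceptional set is unavoidable even with full observations, and the usual faithfulness assumption also excludes a null set (Meek, 1995). The answer is the number $L(k)$ above, the upper quartile of the $\mathrm{Binomial}(k+2,\frac12)$ distribution.

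| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 20 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| $L(k)$ | 2 | 3 | 3 | 4 | 4 | 5 | 6 | 6 | 7 | 7 | 13 |

By the Berry–Esseen theorem, $L(k)=k/2+c\sqrt k+O(1)$, where $c\approx0.337$ is half the upper quartile of the standard normal distribution. Asymptotically, a given observation size therefore supports twice as many parents as the score-based approach allows. No variable order is given, and the out-degrees are unrestricted.

The main challenge is that for $l\le k$, the observations need not determine the distribution or its scores. For instance, on a complete graph over $k+1$ variables, one can add a small multiple of the parity function to the distribution without changing any observable marginal. Our algorithm does not try to recover the distribution. It identifies a sink of the graph by testing whether certain perturbations of a variable are compatible with the conditional independences that could explain the observed marginals.

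**Paper structure.** Section 2 reviews related work, and Section 3 gives the setting. Section 4 explains the formula and states the main theorem. The algorithm is presented in Section 5, proved correct in Section 6, and analyzed for finite samples in Section 7. Section 8 proves the lower bound, and Section 9 concludes. Two technical lemmas are proved in the appendices.

## 2 Related work

Learning from a few attributes of each example goes back to Ben-David and Dichterman (1998). For Bayesian networks, marginals on $k+1$ variables determine the entropy score. This underlies the results of Chow and Liu (1968) for trees, and of Höffgen (1993) and Ben-David and Sabato (2021) for general $k$.

The closest result is by Liu and Chen (2026), who study causal discovery from released marginal tables. For a single release, they show that tables on $k+1$ variables are necessary and sufficient to recover the equivalence class of *every* positive faithful distribution. Their lower bound gives two faithful networks with different skeletons and the same marginals on all sets of $k$ variables. Our theorem shows that for binary variables and $k\ge3$, discarding a null set of parameters removes all such ambiguities, and that this remains true down to size $L(k)$.

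Constraint-based algorithms (Spirtes et al., 2000) use independence statements on up to $k+2$ variables. Wienöbst and Liśkiewicz (2020) and Kocaoglu (2023) characterize what can be learned from statements with smaller conditioning sets, which is in general less than the equivalence class. Tillman et al. (2008) combine such statements across overlapping data sets. We use the numerical values of the marginals, which carry more information.

Generic identifiability is a standard notion for latent variable models (Allman et al., 2009), including identifiability from low-order marginals (Kargas et al., 2018). Quantifier elimination was applied to graphical models by Geiger and Meek (1999). Removing one variable at a time is also a known strategy, and the graphical condition in Lemma 8(a) resembles the removability criterion of Mokhtarian et al. (2021). Finally, we use two ideas from the study of Boolean functions: multiplication by parity exchanges high and low degrees (Smolensky, 1987), and dimension counting yields low-degree multiples of a function (Courtois and Meier, 2003).

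## 3 Setting and Notation

All variables take values in $\{0,1\}$. Let $\mathcal G_{d,k}$ be the set of DAGs on $d$ variables with in-degree at most $k$. The parent set of $Y$ is $\Pi_Y$, and $\langle Y,\Pi_Y\rangle$ is its *family*. A *sink* is a variable with no children. A variable is not counted among its own descendants.

The *table* of $Y$ is the function $\Theta_Y(\pi)=P(Y=1\mid\Pi_Y=\pi)$. Together, the tables form a point $\Theta$ in an open unit cube, and define the distribution $P=P_{G,\Theta}$. "Almost every" (a.e.) refers to Lebesgue measure on this cube.

A *learner with observation size $l\ge1$* repeatedly selects at most $l$ variables, observes them in a fresh sample from $P$, and outputs a graph in $\mathcal G_{d,k}$. Its selections may be adaptive and randomized. The score of a graph $G'$ is
$$\mathcal S(G')=-\sum_Y H(Y\mid \Pi_Y(G')).$$
A graph is *$\epsilon$-optimal* if its score is within $\epsilon$ of the maximum over $\mathcal G_{d,k}$. We have $\mathcal S(G')\le-H(P)$, with equality exactly when $P$ factorizes according to $G'$.

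**Degrees and moments.** The degree of a function on a Boolean cube is the degree of its multilinear polynomial. Let $\mathcal P_j$ be the space of functions of degree at most $j$, with $\mathcal P_j=\{0\}$ for $j<0$. On $n$ variables, its dimension is $D(n,j):=\sum_{i\le j}\binom ni$, and
$$D(n+1,j)=D(n,j)+D(n,j-1).$$
The *$l$-moments* of a distribution are the expectations of the monomials of degree $1,\dots,l$. They carry the same information as the marginals on at most $l$ variables.

The ratio $D(n,j)/2^n$ is a binomial distribution function, and it is non-increasing in $n$. By symmetry, for $n\ge1$,
$$D(n,j)\ge2^{n-1}\ \text{ if } j\ge\tfrac{n-1}2,\qquad D(n,j)\le\tfrac34\,2^n\ \text{ if } j\le\tfrac n2. \tag{1}$$
Consequently, for $l\ge L(k)$ and $0\le n\le k$,
$$D(n+2,l)>3\cdot2^n\qquad\text{and}\qquad l-1\ge\tfrac{n+1}2. \tag{2}$$

**Standard facts.** We use the following.

- **(F1)** A nonzero polynomial vanishes only on a null set. Hence a matrix of rational functions attains its maximal rank almost everywhere.
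- **(F2)** A set defined by polynomial equalities, inequalities and real quantifiers is *semialgebraic*: membership is determined by the signs of finitely many polynomials. A semialgebraic set of positive measure contains an open set. If a semialgebraic condition has a witness at every point of an open set, then on some smaller open set the witness can be chosen as a $C^1$ function of the point (van den Dries, 1998, Chapters 2, 3, 6 and 7).
- **(F3)** Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures (Verma and Pearl, 1990). An edge $Y\to B$ is *covered* if $\Pi_B=\Pi_Y\cup\{Y\}$. Two DAGs are equivalent if and only if they are connected by reversals of covered edges (Chickering, 1995). Such a reversal exchanges two in-degrees, so $\mathcal G_{d,k}$ is closed under equivalence.

Equivalent DAGs describe the same positive distributions, and the change of tables between them is rational in both directions. Thus "almost every" has the same meaning for all of them.

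## 4 A Naive Count and the Main Theorem

A *statement* $(A,B\mid Z)$ consists of two distinct variables and a set $Z$ of $n\le k$ other variables. A positive distribution $R$ on $Z\cup\{A,B\}$ that satisfies $A\perp B\mid Z$ is specified by
$$r(z)=R(Z=z),\qquad a(z)=R(A=1\mid z),\qquad b(z)=R(B=1\mid z).$$
It has $3\cdot2^n-1$ parameters and $D(n+2,l)-1$ observable moments. So $L(k)$ is the first observation size at which the moments outnumber the parameters for every statement. Our main theorem says that this count gives the exact threshold.

**Theorem 1.** *Let $k\ge1$ and $d\ge k+2$.*

1. *If $l\ge L(k)$, there is a non-adaptive learner with observation size $l$ such that, for every $G\in\mathcal G_{d,k}$ and a.e. $\Theta$, its output is Markov equivalent to $G$ with probability tending to one.*
2. *If $l<L(k)$, there is an $\epsilon>0$ such that no learner with observation size $l$ outputs an $\epsilon$-optimal graph with probability tending to one for every $G\in\mathcal G_{d,k}$ and a.e. $\Theta$.*

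A graph equivalent to $G$ is optimal, so the threshold is the same for recovering the equivalence class and for optimizing the score.

The count alone does not give a test for conditional independence. Suppose that $Z$ is uniform, and that $A,B$ are conditionally independent noisy copies of its parity. If $l\le n$, this distribution has the same $l$-moments as one in which $A,B$ are correlated and jointly independent of $Z$. The count shows that such ambiguity is rare among all distributions. However, the marginals of a sparse network may themselves form a low-dimensional family, about which the count says nothing.

## 5 An Algorithm: MarginalBNSL

We first assume that the $l$-moments of $P$ are known exactly. Section 7 removes this assumption.

A *completion* of the statement $(A,B\mid Z)$ is a positive distribution $R=(r,a,b)$ that satisfies $A\perp B\mid Z$ and has the same $l$-moments as the marginal of $P$ on $Z\cup\{A,B\}$. For a function $\phi$ of $Z$, define
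$$f_{R,\phi}:=\phi(Z)\,(A-a(Z))\,(B-b(Z)).$$
For a function $f$, let $\partial_Yf:=f|_{Y=1}-f|_{Y=0}$.

**Definition 2.** Let $U,Y$ be variables, possibly equal. The pair $(U,Y)$ is *blocked* if some statement has a completion $R$ and a function $\phi$ such that
$$\deg f_{R,\phi}\le l\qquad\text{and}\qquad \mathbb E_P\big[(1-U)\,\partial_Yf_{R,\phi}\big]\ne0.$$

The function $(1-U)\partial_Yf_{R,\phi}$ has degree at most $l$. Hence both notions depend on $P$ only through its $l$-moments.

To interpret the definition, suppose that $Y$ is a sink. Then the graph is preserved if we add noise to $Y$, or if we change its dependence on a parent $U$. The expectation in Definition 2 is the effect of such a perturbation on an observable certificate of conditional independence. A blocked pair indicates that the perturbation is not allowed.

> **Algorithm 1: MarginalBNSL**
>
> **Input:** $k$, $l$, and the $l$-moments of $P$.
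>
> Let $V$ be the set of all variables. While $V\ne\emptyset$:
>
> 1. Using only statements within $V$, find a family $\langle Y,Z\rangle$ in $V$ with $|Z|\le k$ that passes two tests:
>    - **(T1)** for every $A\in V\setminus(Z\cup\{Y\})$, the statement $(A,Y\mid Z)$ has a completion;
>    - **(T2)** for every $U\in Z\cup\{Y\}$, the pair $(U,Y)$ is not blocked.
> 2. If there is no such family, return the empty graph. Otherwise, accept $\langle Y,Z\rangle$ and remove $Y$ from $V$.
>
> **Output:** the DAG formed by the accepted families.

**An execution example.** Consider $Y\to B\leftarrow A$ with generic tables, $k=2$ and $l=3$. The statement $(A,Y\mid\emptyset)$ blocks both $(A,Y)$ and $(B,Y)$. Thus (T2) allows $Y$ no parents, while $\langle Y,\emptyset\rangle$ fails (T1) because $Y$ and $B$ are dependent. The same holds for $A$. The first accepted family is $\langle B,\{Y,A\}\rangle$, and the other two variables are then accepted without parents.

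## 6 Correctness of MarginalBNSL

Throughout this section, $l\ge L(k)$ and $G\in\mathcal G_{d,k}$, with $d\ge1$ arbitrary.

**Theorem 3.** *For a.e. $\Theta$, MarginalBNSL returns a DAG that is Markov equivalent to $G$.*

We prove several lemmas first. The first shows that the family of a sink passes (T2), even though completions other than the true marginal may exist.

**Lemma 4.** *If $Y$ is a sink and $U\in\Pi_Y\cup\{Y\}$, then for a.e. $\Theta$ the pair $(U,Y)$ is not blocked.*

*Proof.* Otherwise, some fixed statement blocks $(U,Y)$ on a set of positive measure. By (F2), on some open set of parameters there are witnesses $(R,\phi)$ that are $C^1$ functions of $\Theta$. Fix $\Theta$ in this set, with witness $R=(r,a,b)$ and $\phi$, and let $f=f_{R,\phi}$.

Let $P_t$ be obtained from $P$ by adding $t\cdot\mathbb E_P[1-U\mid\Pi_Y=\pi]$ to each entry $\Theta_Y(\pi)$. Since $Y$ is a sink, the law of the other variables does not change. Moreover, $\mathbb E_P[1-U\mid\Pi_Y]$ is the conditional expectation of $1-U$ given all variables except $Y$. Writing $f=f|_{Y=0}+Y\partial_Yf$, we get
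$$\mathbb E_{P_t}f=\mathbb E_Pf+t\,\mathbb E_P[(1-U)\partial_Yf].$$
For small $t$, let $R_t=(r_t,a_t,b_t)$ be the chosen completion for $P_t$. Since $\deg f\le l$,
$$\mathbb E_{P_t}f=\mathbb E_{R_t}f=\sum_z r_t(z)\phi(z)\big(a_t(z)-a(z)\big)\big(b_t(z)-b(z)\big)=O(t^2).$$
Hence $\mathbb E_P[(1-U)\partial_Yf]=0$, a contradiction. ∎

Next, we identify one situation in which the naive count does apply.

**Lemma 5.** *If $Z\cup\{A\}\subseteq\Pi_B$, then for a.e. $\Theta$ the statement $(A,B\mid Z)$ has no completion.*

*Proof.* Let $n=|Z|$, and fix all tables except $\Theta_B$. This fixes the law of $(A,Z)$, which is positive. Let $m$ be the vector of the moments $\mathbb E[B\cdot M]$, where $M$ ranges over the monomials of degree at most $l-1$ in $(A,Z)$. These monomials are linearly independent, so $\Theta_B\mapsto m$ is the restriction of a linear map onto $\mathbb R^{D(n+1,l-1)}$.

A completion is determined by its marginal on $(A,Z)$ and by $b$. This marginal has prescribed $l$-moments, so it lies in an affine space of dimension $2^{n+1}-D(n+1,l)$. Thus the vectors $m$ that admit a completion lie in a polynomial image of a space of dimension
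$$3\cdot2^n-D(n+1,l)<D(n+1,l-1),$$
where the inequality is (2). They form a null set, and so does its preimage. ∎

The main task is to show that the appropriate pairs are blocked. For a function $a$ on $\{0,1\}^n$, define
$$F_j(a):=\{\phi\in\mathcal P_{j-1}:\ a\phi\in\mathcal P_j\}.$$
Expanding $f_{R,\phi}$ in $A$ and $B$ gives
$$\deg f_{R,\phi}\le l\iff \phi\in F_{l-1}(a)\ \text{ and }\ b\phi\in F_l(a). \tag{3}$$
Counting linear constraints gives $\dim F_j(a)\ge D(n+1,j)-2^n$. By (2), for $n\le k$,
$$\dim F_{l-1}(a)+\dim F_l(a)\ge D(n+2,l)-2^{n+1}>2^n. \tag{4}$$

In our applications, $b$ is a table of the network, so it varies freely. The next lemma, proved in Appendix A, lets us replace a generic $b$ by one convenient function $b_0$.

Let $F_\Theta,F'_\Theta$ be spaces of functions on $\{0,1\}^n$, given as kernels of matrices that depend rationally on a point $\Theta$ in an open cube. Call this pair *symmetric* if for every $t\in\{0,1\}^n$, some measure-preserving bijection of the cube replaces both spaces by their translates under $z\mapsto z\oplus t$. For $b\in(0,1)^{2^n}$, let
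$$\mathcal W_{\Theta,b}:=\{\phi\in F_\Theta:\ b\phi\in F'_\Theta\}.$$

**Lemma 6.** *For a symmetric pair and a.e. $\Theta$, the following hold.*

1. *For a.e. $b$, $\ \dim\mathcal W_{\Theta,b}=\max\{0,\ \dim F_\Theta+\dim F'_\Theta-2^n\}$.*
2. *Suppose that $\dim F_\Theta+\dim F'_\Theta>2^n$. Let $\Lambda(\phi,b)$ be a polynomial, and let $b_0$ be a real function such that $b_0F_\Theta\subseteq F'_\Theta$ and $\Lambda(\cdot,b_0)$ is not identically zero on $F_\Theta$. Then for a.e. $b$, some $\phi\in\mathcal W_{\Theta,b}$ has $\Lambda(\phi,b)\ne0$.*

The function $a$, in contrast, does not vary freely. It is a conditional probability obtained by summing out an arbitrarily large part of the network. The following lemma, proved in Appendix B, handles all DAGs at once.

**Lemma 7.** *In any DAG, let $Z$ be a set of variables, let $A\notin Z$, and let $j\ge(|Z|+1)/2$ be an integer. Put $a(z)=P(A=1\mid Z=z)$. For a.e. $\Theta$, the functional*
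$$\lambda_0(\phi):=\sum_zP(z)\,a(z)(1-a(z))\,\phi(z)$$
*is not identically zero on $F_j(a)$. For every $Y\in Z$ adjacent to $A$, the same holds for*
$$\lambda_Y(\phi):=\sum_{z:\,z_Y=0}P(z)\,\big(a(z)-a(z^+)\big)\,\phi(z^+),$$
*where $z^+$ is $z$ with its $Y$-coordinate set to $1$.*

Combining the two lemmas gives graphical conditions for blocking.

**Lemma 8.** *For a.e. $\Theta$, the pair $(U,Y)$ is blocked in each of the following cases.*

- *(a) $U=Y$, and $Y$ has a child $B$ and another neighbor $A$ that is neither a parent nor a descendant of $B$.*
- *(b) Some $A\ne Y$ is neither a parent nor a descendant of $Y$, and there is a directed path from $A$ to $U$, possibly of length zero, on which all nodes except $A$ are descendants of $Y$.*

*Proof.* In case (b), put $B:=Y$. In both cases, let $Z=\Pi_B$. Then $A\perp B\mid Z$, so the true marginal is a completion $R=(r,a,b)$, with $b=\Theta_B$.

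The functions $r$ and $a$ depend only on the tables of the variables other than $B$ and its descendants. With these tables as the parameter, the pair $F_{l-1}(a),F_l(a)$ is symmetric. Indeed, exchanging the two values of a variable in $Z$ only permutes and complements table entries. Fix these tables outside the null sets of Lemmas 6 and 7. By (4), the dimension condition of Lemma 6(2) holds.

In case (a), conditioning on $Z$ gives
$$\mathbb E_P[(1-Y)\partial_Yf_{R,\phi}]=\sum_{z:\,z_Y=0}P(z)\phi(z^+)\big(a(z)-a(z^+)\big)\big(b(z)-b(z^+)\big)=:\Lambda(\phi,b).$$
The function $b_0(z)=1-z_Y$ has degree one, so $b_0F_{l-1}(a)\subseteq F_l(a)$. In addition, $\Lambda(\cdot,b_0)=\lambda_Y$, which is not identically zero on $F_{l-1}(a)$ by (2) and Lemma 7. By Lemma 6(2) and (3), the pair is blocked for a.e. $b$.

In case (b), we have $\partial_Yf_{R,\phi}=\phi(Z)(A-a(Z))$, and hence
$$\mathbb E_P[(1-A)\partial_Yf_{R,\phi}]=-\lambda_0(\phi).$$
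The same argument with $b_0=1$ gives, for a.e. $b$, a function $f=f_{R,\phi}$ of degree at most $l$ for which this expectation is nonzero. Fix such $b$ and $f$. Then $\mathbb E_P[(1-U)\partial_Yf]$ is a polynomial in the tables of the descendants of $Y$. It is nonzero when every node on the path copies its predecessor, since then $U=A$. Thus it is nonzero almost everywhere.

The set of parameters at which the pair is blocked is semialgebraic, so Fubini's theorem completes both cases. ∎

We can now characterize the families that the algorithm accepts.

**Lemma 9.** *For a.e. $\Theta$, a family $\langle Y,Z\rangle$ with $|Z|\le k$ passes (T1) and (T2) on the full set of variables if and only if $Y$ is a sink with parent set $Z$ in some DAG equivalent to $G$.*

*Proof.* Exclude the null sets of Lemmas 4, 5 and 8 for all DAGs equivalent to $G$. The family of a sink passes (T1), since the true marginals are completions. It passes (T2) by Lemma 4.

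Conversely, suppose that $\langle Y,Z\rangle$ passes both tests. Replace $G$ by an equivalent DAG in which $Y$ has as few children as possible. Since $(Y,Y)$ is not blocked, Lemma 8(a) gives
$$\Pi_Y\cup\{Y\}\subseteq\Pi_B\quad\text{for every child $B$ of $Y$}. \tag{5}$$

We first show that $Z\subseteq\Pi_Y$. Suppose that $U\in Z\setminus\Pi_Y$. If $U$ is not a descendant of $Y$, then Lemma 8(b) with $A=U$ contradicts (T2).

Otherwise, let $B$ be the first child of $Y$ in a topological order. By Lemma 8(a), $B$ is a parent of every other child of $Y$. Hence $U$ is $B$ or a descendant of $B$. The edge $Y\to B$ is not covered, since reversing it would reduce the number of children of $Y$. By (5), $B$ therefore has a parent $A\notin\Pi_Y\cup\{Y\}$. Since $A$ precedes $B$, it is not a descendant of $Y$. The path $A\to B\to\cdots\to U$ satisfies Lemma 8(b), which again contradicts (T2).

Thus $Z\subseteq\Pi_Y$. If there were some $A\in\Pi_Y\setminus Z$, then by Lemma 5 the statement $(A,Y\mid Z)$ would violate (T1). So $Z=\Pi_Y$. Finally, if $Y$ had a child $B$, then by (5) and Lemma 5 the statement $(Y,B\mid Z)$ would have no completion, which also violates (T1). So $Y$ is a sink. ∎

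*Proof of Theorem 3.* We use induction on $d$, the case $d=1$ being trivial. By Lemma 9, the algorithm accepts a family $\langle Y,Z\rangle$, and this is the family of a sink in some $G_1$ equivalent to $G$. The remaining variables form the network on $G_1-Y$ with the remaining tables.

There are finitely many possible pairs $(G_1,Y)$, so outside a null set the induction hypothesis applies to all of them. The rest of the run thus returns a DAG equivalent to $G_1-Y$. Adding the same sink with the same parents to two equivalent DAGs preserves the equality of their skeletons and v-structures. By (F3), the output is equivalent to $G$. ∎

## 7 The Sample Complexity of MarginalBNSL

Set $l=L(k)$. The algorithm asks two kinds of questions: whether a given statement has a completion, and whether it blocks a given pair. Each is a semialgebraic condition on the $l$-moments of at most $k+3$ variables. Up to renaming the variables, the number of such conditions depends only on $k$.

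By (F2), there is a finite list of polynomials, depending only on $k$, whose signs answer all these questions. Evaluate them at the moments of $P$ for all choices of variables. The *margin* of $P$ is the smallest nonzero absolute value obtained, or $1$ if there is none. It is positive for every $P$.

**Theorem 10.** *Fix $k$ and let $d\ge k+2$. For every $G\in\mathcal G_{d,k}$ and a.e. $\Theta$, given a lower bound $\gamma\in(0,1]$ on the margin, the equivalence class of $G$ can be found with probability at least $1-\delta$ from*
$$O_k\big(d^{L(k)}\,\gamma^{-2}\log(d/\delta)\big)$$
*non-adaptive observations of size $L(k)$. Once the empirical moments are computed, this takes $O_k(d^{k+4})$ arithmetic operations. Without a bound on the margin, the class can be found with probability tending to one.*

*Proof.* Observe each set of $l$ variables $m$ times, and estimate each moment from one set that contains its variables. The polynomials are Lipschitz on the unit cube, with a constant depending only on $k$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all their values are estimated to within $O_k(\sqrt{\log(d/\delta)/m})$.

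Treat an estimate as zero if its absolute value is at most $\tau$, and otherwise use its sign. If all errors are smaller than $\tau$, and $\tau$ is at most half the margin, then all signs are correct and Theorem 3 applies. Taking $\tau=\gamma/2$ gives the sample bound. Taking $\tau=m^{-1/3}$ gives the last claim. There are $O_k(d^{k+3})$ questions, and each of the $d$ rounds takes time linear in their number. ∎

This proves Theorem 1(1).

## 8 A Class of Indistinguishable Networks

We now show that below $L(k)$, the ambiguity cannot be removed by discarding null sets.

**Theorem 11.** *Let $k\ge1$, $d\ge k+2$ and $l<L(k)$. There are $G,G'\in\mathcal G_{d,k}$ and $\epsilon>0$ with the following property. Outside any given null sets, there are parameters $\Theta,\Theta'$ such that $P_{G,\Theta}$ and $P_{G',\Theta'}$ have the same $l$-moments, and no graph in $\mathcal G_{d,k}$ is $\epsilon$-optimal for both.*

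Take variables $A,B,C$ and a set $Z_0$ of $k-1$ further variables. Both graphs contain a complete DAG on $Z_0\cup\{B,C\}$. The variable $A$ is a sink, with parents $Z_0\cup\{C\}$ in $G$ and $Z_0\cup\{B\}$ in $G'$. All remaining variables are isolated. Liu and Chen (2026) use such graphs to compare numerical tables with independence statements.

On the $k+2$ non-isolated variables, $G$ describes exactly the positive distributions with $A\perp B\mid Z_0\cup\{C\}$. The same holds for $G'$ with $B$ and $C$ exchanged. Both models contain the model of the graph $G_0$ in which $A$ has parent set $Z_0$.

**Lemma 12.** *On these $k+2$ variables, the map from the parameters of $G$ to the $l$-moments has a surjective differential at almost every distribution in the model of $G_0$.*

*Proof.* Let $Z=Z_0\cup\{C\}$, and use the coordinates $(r,a,b)$ of Section 4. If the differential at $R$ is not surjective, then some non-constant $f\in\mathcal P_l$ has an expectation that is stationary at $R$. Write
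$$f=f_0(Z)+f_1(Z)(A-a(Z))+f_2(Z)(B-b(Z))+f_{R,\phi}.$$
Differentiating the expectation with respect to $a$, $b$ and $r$, with $f$ fixed, shows that $f_1=f_2=0$ and that $f_0$ is constant. So $\phi\ne0$, and by (3),
$$\phi\in F_{l-1}(a),\qquad b\phi\in F_l(a). \tag{6}$$

In the model of $G_0$, $a$ is a free function of $Z_0$, and $b$ is a free function of $Z$. The pair $F_{l-1}(a),F_l(a)$ is symmetric with parameter $a$. By Lemma 6(1), (6) has no nonzero solution for a.e. $(a,b)$, provided that for a.e. $a$,
$$\dim F_{l-1}(a)+\dim F_l(a)\le2^k. \tag{7}$$

Let $\bar F_j$ be the space of functions in $F_j(a)$ that depend only on $Z_0$. Apply Lemma 6(1) to the constant pair $\mathcal P_{j-1},\mathcal P_j$ on $k-1$ variables, with multiplier $a$. For a.e. $a$, this gives
$$e_j:=\dim\bar F_j=\max\{0,\ D(k,j)-2^{k-1}\}.$$
Expanding in $C$ gives $F_j(a)=\bar F_j\oplus C\bar F_{j-1}$. So the left side of (7) equals $e_l+2e_{l-1}+e_{l-2}$. There are two cases.

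- If $l-2\ge(k-1)/2$, then by (1) this sum is $D(k+2,l)-2^{k+1}$. It is at most $2^k$, since $l<L(k)$.
- Otherwise, $l-1\le k/2$. Then $e_{l-2}=0$ by the symmetry of the binomial coefficients, and $e_{l-1}\le2^{k-2}$ by (1). Since $e_l\le2^{k-1}$, the sum is again at most $2^k$. ∎

*Proof of Theorem 11.* Let $\Psi$ map the parameters of $G$ to the $l$-moments of the non-isolated variables, together with the means of the isolated ones. Define $\Psi'$ likewise for $G'$. These values determine all the $l$-moments.

By Lemma 12 and its counterpart for $G'$, there is a distribution in both models at which both differentials are surjective. Near such a point, each map is a coordinate projection, up to a smooth change of coordinates in its domain. By Fubini's theorem, the image of any neighborhood of the point, with a null set removed, contains almost every point near the common value. Therefore:

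(∗) Arbitrarily close to any pair with $\Psi(\Theta)=\Psi'(\Theta')$ and surjective differentials, there are pairs with the same properties that avoid any given null sets.

For a.e. parameter, adjacent variables are dependent given every set of other variables (Meek, 1995). Use (∗) to choose a pair $\Theta_1,\Theta_1'$ with this property. Suppose that some $\hat G\in\mathcal G_{d,k}$ is optimal for both. Then both distributions factorize according to $\hat G$. Non-adjacent variables of $\hat G$ are independent given the parents of one of them, so $\hat G$ contains the skeletons of both $G$ and $G'$. Their union is a clique on $k+2$ variables, which forces an in-degree of $k+1$, a contradiction.

Scores are continuous, and there are finitely many graphs. Hence there are $\epsilon>0$ and neighborhoods of $\Theta_1$ and $\Theta_1'$ such that no graph is $\epsilon$-optimal for both members of any pair drawn from them. Applying (∗) once more proves the theorem. ∎

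The outputs of a learner, adaptive or not, have the same law under two distributions with the same $l$-moments. At every sample size, its success probabilities on the two distributions in Theorem 11 therefore sum to at most one. This proves Theorem 1(2).

## 9 Discussion

For binary networks, the observation size needed for structure learning is exactly $L(k)$, about half the size of a family. Active selection of the observations can save samples, as Ben-David and Sabato (2021) showed, but it cannot lower this threshold.

The result has two limitations. First, Theorem 10 assumes that the data come from a network, and its bound depends on the margin. We do not prove that the margin is at least inverse polynomial in $d$, and the constants from quantifier elimination may be very large. The factor $d^{L(k)}$ is therefore not directly comparable with the distribution-free bound $\widetilde O(d^{k+3}/\epsilon^2)$ for $l=k+1$. Practical versions of the two tests remain to be found.

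Second, the proofs use binary variables. For variables with $q$ values, the same count suggests the smallest $l$ with
$$\sum_{i\le l}\binom{k+2}{i}(q-1)^i>(2q-1)q^k.$$
Whether this is the true threshold is open.

## Appendix A. Multiplication by a generic function

*Proof of Lemma 6.* The space $\mathcal W_{\Theta,b}$ is the kernel of a matrix that is rational in $(\Theta,b)$. By (F1), its dimension takes its minimal value $w$ almost everywhere. We always have
$$\dim\mathcal W_{\Theta,b}\ge\dim F_\Theta+\dim F'_\Theta-2^n.$$
If $w=0$, part 1 follows and part 2 is vacuous. So assume that $w>0$.

For each $z$, the space $\{\phi\in\mathcal W_{\Theta,b}:\phi(z)=0\}$ has an almost everywhere constant dimension $w_z$. By symmetry, translating $b$ as well, $w_z$ does not depend on $z$. If it were equal to $w$, every function in $\mathcal W_{\Theta,b}$ would vanish everywhere. Thus $w_z<w$ for all $z$. A real vector space is not a finite union of proper subspaces, so for a.e. $(\Theta,b)$ the space $\mathcal W_{\Theta,b}$ contains a nowhere-zero function.

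Let $O$ be the set of $b$ for which $\mathcal W_{\Theta,b}$ has dimension $w$ and contains a nowhere-zero function. For a.e. $\Theta$, the set $O$ has full measure. Fix such a $\Theta$. The defining matrix has maximal rank on $O$, so $O$ is open and the spaces $\mathcal W_{\Theta,b}$ form a smooth vector bundle over it. Hence
$$I:=\{(\phi,b):\ b\in O,\ \phi\in\mathcal W_{\Theta,b}\text{ nowhere zero}\}$$
is a nonempty manifold of dimension $2^n+w$. The map $(\phi,b)\mapsto(\phi,b\phi)$ is a diffeomorphism from $I$ onto
$$\{(\phi,\psi)\in F_\Theta\times F'_\Theta:\ \phi\text{ nowhere zero},\ \psi/\phi\in O\},$$
which is open in $F_\Theta\times F'_\Theta$. Comparing dimensions proves part 1.

For part 2, a generic $\phi_0\in F_\Theta$ is nowhere zero and has $\Lambda(\phi_0,b_0)\ne0$. So the rational function $\Lambda(\phi,\psi/\phi)$ on $F_\Theta\times F'_\Theta$ is nonzero at $(\phi_0,b_0\phi_0)$.

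The set of $b\in O$ for which $\Lambda(\cdot,b)$ vanishes on $\mathcal W_{\Theta,b}$ is semialgebraic. If it had positive measure, it would contain an open set. By the diffeomorphism above, the rational function would then vanish on a nonempty open subset of $F_\Theta\times F'_\Theta$, a contradiction. ∎

## Appendix B. Conditional probabilities in an arbitrary DAG

By (F1), a rank condition holds almost everywhere if it holds at one real point where the matrix is defined. This point need not lie in the unit cube. We therefore allow *formal tables*, whose entries are arbitrary real numbers. The product formula then defines a signed measure of total mass one, whose marginals are the same polynomials in $\Theta$ as before.

**Lemma 13.** *Let $A\notin Z$ in a DAG. There is a set $Z^*\subseteq Z$, containing all the neighbors of $A$ in $Z$, such that $A\perp Z\setminus Z^*\mid Z^*$ for all ordinary tables. If $Z^*\neq\emptyset$, there are also formal tables, depending on $\theta<1$ close to $1$, with the following properties as $\theta\to1$.*

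1. *The marginal on $Z^*$ is a positive distribution that tends to the point mass at $0$.*
2. *The ratio $P(A=1,Z^*=z)/P(Z^*=z)$ depends only on the parity of $z$. It tends to $1/3$ for even $z$ and to $-1$ for odd $z$.*

*Proof.* **The set $Z^*$.** Restrict the network to $Z\cup\{A\}$ and their ancestors. Let $\mathcal C$ be the connected component of $A$ after all edges leaving $Z$ are deleted. Let $Z^*$ consist of the members of $Z$ that lie in $\mathcal C$ or, before the deletion, have a child in $\mathcal C$. It contains the neighbors of $A$ in $Z$.

The tables of the nodes in $\mathcal C$ involve only $\mathcal C\cup Z^*$, and the other tables involve no variable of $\mathcal C\setminus Z$. Hence the conditional law of $\mathcal C\setminus Z$ given $Z$ depends only on $Z^*$. This proves the independence claim. Assume from now on that $Z^*\ne\emptyset$.

**A tree.** Every node of $\mathcal C\setminus(Z\cup\{A\})$ has an outgoing edge within the component. Choose one for each such node. The chosen edges form a forest: each node has at most one outgoing chosen edge, so any cycle would be directed. Extend the forest to a spanning tree of the component, using undeleted edges. Attach each node of $Z^*\setminus\mathcal C$ as a leaf, by an edge to one of its children in $\mathcal C$.

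Root the tree at $A$, and use *predecessor* and *successor* for neighbors toward and away from the root. Call a node *inward* if its edge to its predecessor is directed toward the root, and *outward* otherwise. The root counts as inward. By construction:

- an inward node in $Z^*$ is a leaf;
- an outward node in $Z^*$ has no outward successor;
- an outward node not in $Z^*$ has an outward successor.

Thus the subtree of every outward node meets $Z^*$. Delete all nodes whose subtrees miss $Z^*$, which preserves the three properties. We let the table of each tree node depend only on its parents along tree edges. The nodes outside the tree then sum out, whatever their tables.

**The induction hypothesis.** A *kernel* is a real array $J(x\mid y)$ with $\sum_xJ(x\mid y)=1$ for every $y$. Products and inverses of kernels are kernels. For a node $v$, let $z$ denote the values of the nodes of $Z^*$ in its subtree, and let $s$ be the parity of $z$. A *weight* is the product of the tables in the subtree, summed over the unspecified variables. We prove the following, from the leaves up.

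- **(In)** If $v$ is inward, the tables can be chosen so that the weight of $(v=x,\ z)$ is $p(z)J(x\mid s)$. Here $J$ is an invertible kernel, and $p$ is a positive distribution with $p(0)\to1$.
- **(Out)** If $v$ is outward, there is a positive function $q$ that sums to one on each parity class and has $q(0)\to1$, with the following property. For every kernel $J$, the tables can be chosen so that the weight of $z$, given that the predecessor of $v$ has value $y$, is $q(z)J(s\mid y)$.

For an inward leaf in $Z^*$, take $p=(\theta,1-\theta)$ and let $J$ be the identity. For any other node, write $z=(z',z'')$, where $z'$ comes from the subtrees of the inward successors and $z''$ is the rest. Let $s',s''$ be their parities.

**Inward successors.** These are parents of $v$. Let their weights be $p_i(z_i)J_i(x_i\mid s_i)$, for $i=1,\dots,m$. Given any kernel $K(x\mid s',y)$, where $y$ is absent if $v$ is inward, give $v$ the table
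$$\sum_{\sigma_1,\dots,\sigma_m}K(x\mid\sigma_1\oplus\dots\oplus\sigma_m,\ y)\prod_iJ_i^{-1}(\sigma_i\mid x_i).$$
After summing over the $x_i$, this table and the inward subtrees contribute
$$p'(z')\,K(x\mid s',y),\qquad p':=\prod_ip_i. \tag{8}$$

**Outward successors.** Suppose that $v\notin Z^*$ has $h\ge0$ outward successors. Apply (Out) to each of them with the kernel
$$J_\theta(\sigma\mid x)=\tfrac12\big(1+\theta^{1-2x}(-1)^\sigma\big).$$
It satisfies $J_\theta(\sigma\mid1)=\theta^{-1}(-1)^\sigma J_\theta(\sigma\mid0)$. So, given $v=x$, the outward subtrees contribute
$$g(z'')\,\big(\theta^{-h}(-1)^{s''}\big)^x, \tag{9}$$
where $g=\prod_i q_i(z_i)J_\theta(s_i\mid0)$ is a positive distribution with $g(0)\to1$.

**Proof of (In).** Let $v\notin Z^*$ be inward. Choose
$$K(x\mid s')=\frac{\big(\frac12(-1)^{s'}\big)^x}{1+\frac12(-1)^{s'}},$$
and put $\kappa=\theta^{-h}/2$, which tends to $1/2$. The product of (8) and (9) is $p(z)J(x\mid s)$, where
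$$p(z)=p'(z')g(z'')\,\frac{1+\kappa(-1)^s}{1+\frac12(-1)^{s'}},\qquad J(x\mid s)=\frac{(\kappa(-1)^s)^x}{1+\kappa(-1)^s}. \tag{10}$$
For $\theta$ close to $1$, the function $p$ is positive and $J$ is invertible. The total weight is one, so $p$ is a distribution, and $p(0)\to1$.

**Proof of (Out).** Let $v$ be outward. Given $v=x$, the contribution of $z''$ has the form $q''(z'')J''(s''\mid x)$, where $J''$ is an invertible kernel, and $q''$ is positive, sums to one on each parity class, and has $q''(0)\to1$. To see this, consider two cases.

- If $v\in Z^*$, then $z''$ is the value of $v$. Take $q''=1$ and let $J''$ be the identity.
- Otherwise $h\ge1$. By (9), we can take $q''$ to be $g$ normalized on each parity class, and $J''=J_{\theta^h}$.

Given the required kernel $J$, choose
$$K(x\mid s',y)=\sum_\sigma (J'')^{-1}(x\mid\sigma)\,J(\sigma\oplus s'\mid y).$$
Multiplying (8) by the contribution of $z''$ and summing over $x$ gives $p'(z')q''(z'')J(s\mid y)$. The function $q=p'q''$ has the required properties.

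This completes the induction. Applying (10) at the root proves the lemma. ∎

*Proof of Lemma 7.* By Lemma 13, $a$ depends only on $Z^*$, and every $Y\in Z$ adjacent to $A$ lies in $Z^*$. On functions $\phi$ of $Z^*$, the functionals defined with $Z$ and with $Z^*$ agree. We may therefore assume that $Z=Z^*$. Let $n=|Z|$, so that still $j\ge(n+1)/2$. If $n=0$, take $\phi=1$.

Otherwise, let $\lambda$ be $\lambda_0$ or $\lambda_Y$, and consider the linear map
$$M_\Theta:\ \mathcal P_{j-1}\to\big(\mathbb R^{\{0,1\}^n}/\mathcal P_j\big)\times\mathbb R,\qquad\phi\mapsto\big(a\phi+\mathcal P_j,\ \lambda(\phi)\big).$$
Its entries are rational in $\Theta$, and they are defined at the formal tables of Lemma 13. We show that it is surjective there, for $\theta$ close to $1$.

Let $\chi_T(z)=(-1)^{\sum_{i\in T}z_i}$. The functions $\chi_T$ with $|T|\le j$ form a basis of $\mathcal P_j$. At the formal tables, $a=\alpha+\beta\chi_Z$ with $\beta\ne0$. If $|T|>j$, then $|Z\setminus T|\le j-1$ and
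$$a\chi_{Z\setminus T}\equiv\beta\chi_T\pmod{\mathcal P_j}.$$
So the first component of $M_\Theta$ is surjective.

Now take $|T|=\lfloor n/2\rfloor$. Then $\chi_T\in\mathcal P_{j-1}$ and $a\chi_T\in\mathcal P_j$, so the first component vanishes at $\chi_T$. As $\theta\to1$, Lemma 13 gives
$$\lambda_0(\chi_T)\to\tfrac29,\qquad|\lambda_Y(\chi_T)|\to\tfrac43.$$
Hence $M_\Theta$ is surjective at this point. By (F1), it is surjective for a.e. $\Theta$ in the unit cube. A preimage of $(0,1)$ is a function $\phi\in F_j(a)$ with $\lambda(\phi)=1$. ∎
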